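# Dimension in conditional gradient type methods with a local linear oracle for minimizing smooth strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study methods that access a convex set $X\subset\mathbb R^n$ through a local linear oracle, which solves
$$\operatorname{Argmin}\{\langle p,x\rangle:\ x\in X,\ \|x-c\|_\infty\le R\}.$$
This oracle has been proposed as a way to remove the dimension from the linear rate of conditional gradient methods. We ask how much of the dimension it removes. For an objective with Euclidean condition number $\kappa$, the Shrinking Conditional Gradient method makes $O(\kappa n\ln\frac1\varepsilon)$ calls. We give a method that makes $\widetilde O(\sqrt{\kappa n}\,\ln\frac1\varepsilon)$ calls on every compact convex set.

The method also works when the oracle may exceed the radius by a fixed factor $\rho>1$. For every such factor we prove a lower bound for deterministic feasible methods that matches up to logarithms, as long as the number of calls is $O(n/\ln n)$. For $\ell_q$-balls, $2\le q\le\infty$, both bounds hold with $n^{1/2-1/q}$ in place of $\sqrt n$. For the exact cube oracle we prove the weaker lower bound $\widetilde\Omega(n^{1/3})$, so the dimension cannot be removed there either.

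**Keywords:** conditional gradient method, Shrinking Conditional Gradient, local linear oracle, lower bounds.

## Introduction

Conditional gradient methods [1, 2] access the feasible set through a linear minimization oracle (LMO). Several of them converge linearly on strongly convex problems over polytopes [3, 4], but the rate depends on the dimension. Agafonov [5] shows that this is unavoidable: in any complexity bound $C_n\ln^a\frac1\varepsilon$, the factor $C_n$ is $\widetilde\Omega(\sqrt n)$. The simplex examples of [2, 3, 6] give $\widetilde\Omega(n)$.

For this reason [5] turns to Lan's Shrinking Conditional Gradient method [6], whose estimate does not contain $n$ explicitly. Its oracle minimizes a linear function over the intersection of $X$ with a ball, and [5] implements it with $\infty$-balls when $X$ is a cube. This choice of ball is natural for other sets too, since it only adds bounds on the variables of a linear program. It is also suggested in [5] that the intersection be replaced by a somewhat larger subset of $X$. This is the relaxed local oracle of Garber and Hazan [3].

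We ask whether this oracle really removes the dimension on a general convex set. In particular, how many linear problems with box constraints does one Euclidean projection cost?

All earlier bounds that we know for this question are at least linear in $n$. The analyses in [3, 6] give $O(\kappa n\ln\frac1\varepsilon)$ calls. Reductions to the ordinary LMO (see [7, 8]) cannot be sublinear in $n$, because of the simplex examples. Dimension-free rates are known when the oracle uses Euclidean balls [6, 9], where an exact local step is a projection [10].

We show that $\widetilde O(\sqrt{\kappa n}\,\ln\frac1\varepsilon)$ calls suffice and that this is optimal for the relaxed oracle. The oracle returns only points. The main step of the method recovers, in polylogarithmically many calls, a dual vector that is valid far outside the queried ball. The outer loop is an accelerated inexact proximal scheme of the kind studied in [11, 12], where such a vector is supplied by the oracle.

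The paper has three sections after this introduction. The first defines the oracle and locates the dimension in Lan's estimate. The second proves the lower bounds. The third constructs the method and lists the remaining questions.

## Shrinking Conditional Gradient and the local oracle

Consider the problem
$$f(x)\to\min_{x\in X},\tag{1}$$
where

- $X\subset\mathbb R^n$ is convex and compact;
- $f$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^n$ in the Euclidean norm, and $\kappa=L/\mu$;
- $x^*$ is the solution and $f^*=f(x^*)$;
- a point $x_0\in X$ and a number $R_0\ge\|x_0-x^*\|_2$ are given.

Fix $q\in[2,\infty]$. Write $\|\cdot\|=\|\cdot\|_q$, let $\|\cdot\|_*$ be the dual norm, and let $B(c,R)$ denote a closed $\|\cdot\|$-ball. With $d=n^{1/2-1/q}$ we have
$$\|h\|\le\|h\|_2\le d\|h\|,\qquad \|g\|_2\le\|g\|_* .\tag{2}$$
For the cube, $q=\infty$ and $d=\sqrt n$.

**Definition 1.** A *local oracle with parameter* $\rho\ge1$ receives a centre $c\in X$, a radius $R>0$ and a vector $p$. It returns a point $v=\mathcal O(c,R,p)\in X\cap B(c,\rho R)$ such that
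$$\langle p,v\rangle\le\langle p,u\rangle\quad\text{for all }u\in X\cap B(c,R).$$
The oracle is *exact* if $\rho=1$.

**Definition 2.** A method is *feasible* if, for every $X$ and every such oracle, its centres and its output belong to $X$.

A method is feasible whenever its centres and output are convex combinations of $x_0$ and earlier answers. Shrinking Conditional Gradient is an example. It runs Frank–Wolfe steps inside a ball, then recentres and shrinks the ball. With the exact oracle it makes
$$O\Big(\frac{L_q}{\mu_q}\ln\frac1\varepsilon\Big)\tag{3}$$
calls [6], where $L_q$ and $\mu_q$ are the smoothness and strong convexity constants of $f$ in $\|\cdot\|_q$. By (2), $L_q/\mu_q\le\kappa d^2$.

The ratio in (3) is never small, as is well known (see [13]). Let $\sigma$ be uniform on $\{-1,1\}^n$. Adding its coordinates one at a time and using strong convexity gives the left inequality below, and smoothness gives the right one:
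$$\frac{n\mu_q}{2}\le\mathbb Ef(\sigma)-f(0)\le\frac{L_qn^{2/q}}{2}.$$
Hence $L_q/\mu_q\ge d^2$. For the cube oracle, (3) therefore contains a factor of at least $n$.

## Dimension in methods with a local oracle

In this section the method is deterministic and feasible, knows $f$ completely, and makes $k$ calls. We take $R_0=3\sqrt n$, which will bound the diameter of every set we construct. We use a resisting oracle, as in [14], and let it build the feasible set, as in [15].

The set is constructed from pairwise orthogonal vectors $w_1,\dots,w_{k+1},\xi_0,\dots,\xi_k$. Put $\xi_{k+1}=0$ and
$$u_j=w_1+\dots+w_j+\xi_j,\qquad X_j=\operatorname{Conv}\{u_0,\dots,u_j\},\qquad X=X_{k+1},\qquad x_0=u_0=\xi_0 .$$
For a convex combination $u=\sum_l\theta_lu_l$, define
$$t_l=\sum_{i\ge l}\theta_i,\qquad \pi_ju=\sum_l\theta_lu_{\min(l,j)} .$$
Thus $\pi_j$ moves the weight of all later vertices to $u_j$.

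The vector $\xi_0$ is fixed in advance. On the $j$-th query $(c_j,R_j,p_j)$ we choose $w_j$ and $\xi_j$, and return a minimizer of $\langle p_j,\cdot\rangle$ over $X_j\cap B(c_j,\rho R_j)$. The vector $w_{k+1}$ is chosen last. For $1\le j\le k$ we shall ensure that
$$\langle p_j,u_l\rangle\ge\langle p_j,u_j\rangle\quad\text{for all }l>j,\tag{4}$$
$$\|\pi_ju-c\|\le\rho\|u-c\|\quad\text{for all }u\in X,\ c\in X_{j-1}.\tag{5}$$

Suppose that $c_j\in X_{j-1}$. Then $\pi_j$ maps $X\cap B(c_j,R_j)$ into $X_j\cap B(c_j,\rho R_j)$ without increasing $\langle p_j,\cdot\rangle$. So the $j$-th answer is legal for $X$, and hence for every $X_l$ with $l\ge j$.

The centres do satisfy $c_j\in X_{j-1}$. Otherwise, at the first violation, the run so far would be a legal run on the set $X_{j-1}$ with an infeasible centre. For the same reason the output $\hat x$ lies in $X_k$.

Suppose now that
$$f(w+\xi)=\frac\mu2\|w\|_2^2+\frac L2\|\xi\|_2^2\quad\text{for }w\in\operatorname{span}\{w_l\},\ \xi\in\operatorname{span}\{\xi_l\}.\tag{6}$$
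In the variables $t_l$ this is a tridiagonal quadratic of Nesterov's type [16].

**Lemma 1.** *If $1\le\|w_l\|_2^2\le2$ for all $l$, and $\|\xi_l\|_2\ge b$ for $l\le k$, then every $\hat x\in X_k$ satisfies*
$$f(\hat x)-f^*\ge\frac\mu2\exp\Big(-\frac{6(k+1)}{b\sqrt\kappa}\Big).$$

*Proof.* We have $t_0=1$, $\theta_l=t_l-t_{l+1}$ for $l\le k$, and
$$f(u)=\frac\mu2\sum_{l=1}^{k+1}\|w_l\|_2^2t_l^2+\frac L2\sum_{l=0}^k\|\xi_l\|_2^2\theta_l^2 .$$
Stationarity in $t_1,\dots,t_{k+1}$ is equivalent to
$$L\|\xi_l\|_2^2\,\theta_l=\mu\sum_{i>l}\|w_i\|_2^2t_i,\qquad 0\le l\le k.$$
Solve these equations backwards from a positive $t_{k+1}$ and normalize to $t_0=1$. All the $\theta_l$ are positive, so the resulting point is $x^*$.

Put $\omega=2/(\kappa b^2)$. At $x^*$ we have $t_l\le t_{l+1}+\omega\sum_{i>l}t_i$. The number $\beta=\sqrt\omega+\omega$ satisfies $\omega(1+\beta)\le\beta^2$, so backward induction gives $t_l\le(1+\beta)^{k+1-l}t_{k+1}$. Taking $l=0$ and using $1+\beta\le e^{2\sqrt\omega}$, we obtain $t_{k+1}\ge e^{-2\sqrt\omega(k+1)}$.

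Every point of $X_k$ is orthogonal to $w_{k+1}$. Therefore $f(\hat x)-f^*\ge\frac\mu2\|\hat x-x^*\|_2^2\ge\frac\mu2t_{k+1}^2$, and $4\sqrt2<6$ gives the claim. ∎

**The exact cube oracle.** Let $q=\infty$, $\rho=1$ and $f=\frac\mu2\|x\|_2^2$. Assume $k\ge1$ and $2(k+1)^2\le n$. Put $m=\lfloor n/(2k+2)\rfloor$, so that $m\ge k+1$ and $m\ge n/(4k+4)$.

At step $j=0,\dots,k$, with $p_0=0$, select the $2m-j$ unused coordinates on which $p_j$ is largest in modulus. Let $\zeta_j$ be supported on them, with entries $\pm1$ chosen to minimize $\langle p_j,\zeta_j\rangle$. Put $\xi_0=\zeta_0$. For $j\ge1$, let $w_j$ retain one nonzero entry of $\zeta_j$, and put $\xi_j=\zeta_j-w_j$. Finally, let $w_{k+1}$ be an unused coordinate vector. At most $2m(k+1)\le n$ coordinates are used, and $X\subset[-1,1]^n$.

For $l>j$, the vector $u_l-(w_1+\dots+w_{j-1})$ has at most $2m-j$ nonzero entries. They equal $\pm1$ and lie on coordinates unused before step $j$. Its product with $p_j$ is thus at least $\langle p_j,\zeta_j\rangle$, which proves (4).

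On the coordinates used before step $j$, the points $u$ and $\pi_ju$ agree. On the other coordinates, $c\in X_{j-1}$ vanishes and $\pi_ju$ equals $t_j\zeta_j$. On the coordinate of $w_j$, the vector $u-c$ equals $\pm t_j$. This proves (5).

Since $\|\xi_l\|_2^2\ge m$ for $l\le k$, Lemma 1 gives the following result.

**Theorem 1.** *Let $f=\frac\mu2\|x\|_2^2$, $k\ge1$ and $2(k+1)^2\le n$. There is a point $x_0$ with the following property. For every deterministic feasible method, there are a polytope $X\ni x_0$ of Euclidean diameter at most $3\sqrt n$ and an exact $\ell_\infty$ oracle such that, after $k$ calls,*
$$f(\hat x)-f^*\ge\frac\mu2\exp\Big(-\frac{12(k+1)^{3/2}}{\sqrt n}\Big).$$

Take $k+1=\lfloor n^{1/3}\rfloor$. It follows that any complexity bound $C_n\ln^a(\mu R_0^2/\varepsilon)$ for this oracle has $C_n=\widetilde\Omega(n^{1/3})$.

**The relaxed oracle.** When $\rho>1$, the vectors $\xi_j$ can overlap and be much longer. We shall obtain (4) from orthogonality, and must do so while keeping a private coordinate for each $w_j$. The next lemma provides this. Its determinant argument is adapted from the construction of barycentric spanners [17].

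**Lemma 2.** *Let $\tau>0$, and let homogeneous linear equations on $\mathbb R^m$ arrive one at a time. One can maintain a growing set $T\subset\{1,\dots,m\}$ such that, after $r$ equations,*
$$|T|\le r\Big(1+\frac{\ln m}{\ln(1+\tau^2)}\Big),$$
*and for every $i\notin T$ the equations have a solution $e_i+h$ with $\operatorname{supp}h\subset T$ and $\|h\|_2\le\tau$.*

*Proof.* Discard dependent equations and orthonormalize the others as they arrive. They then read $U^\top x=0$, where $U$ has $r$ orthonormal columns. Write $U_S$ for the submatrix of rows in $S$, and put $\Delta=\det(U_T^\top U_T)\le1$. Initially $T=\varnothing$ and $\Delta=1$.

Let a new column $v$ arrive, and put $V=[U,v]$. If $|S|=r$ and $U_S$ is invertible, the vector $y=v-UU_S^{-1}v_S$ vanishes on $S$ and has Euclidean norm at least $1$. For $i\notin S$ we have $|\det V_{S\cup\{i\}}|=|y_i\det U_S|$. Hence
$$\sum_{i\notin S}(\det V_{S\cup\{i\}})^2\ge(\det U_S)^2,$$
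which also holds trivially when $U_S$ is singular. Summing over all $r$-element sets $S\subset T$ and using the Cauchy–Binet formula gives
$$\sum_{i=1}^m\det\big(V_{T\cup\{i\}}^\top V_{T\cup\{i\}}\big)\ge\Delta .$$
So we can replace $U$ by $V$ and add at most one index to $T$, reducing $\Delta$ by a factor of at most $m$.

Next, while some $i\notin T$ has $\lambda_i:=U_i(U_T^\top U_T)^{-1}U_i^\top>\tau^2$, add it to $T$. Each such addition multiplies $\Delta$ by $1+\lambda_i$. Since $\Delta\le1$ throughout, the bound on $|T|$ follows.

For a remaining index $i\notin T$, take $h_T=-U_T(U_T^\top U_T)^{-1}U_i^\top$. Then $U^\top(e_i+h)=0$ and $\|h\|_2^2=\lambda_i\le\tau^2$. ∎

Now let $2\le q\le\infty$ and $\rho>1$. Put $\tau=\min\{1,(\rho-1)/6\}$ and assume
$$k+1\le\frac{\tau^2n}{40\ln n}.\tag{7}$$
Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{n-m}$ with $m=\lfloor n/2\rfloor$, and take
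$$f(x)=\frac\mu2\|x'\|_2^2+\frac L2\|x''\|_2^2.\tag{8}$$
The $w_j$ will lie in the first factor and the $\xi_j$ in the second, so (6) holds.

To choose $\xi_j$, intersect $[-1,1]^{n-m}$ with the subspace orthogonal to $p_1'',\dots,p_j''$ and $\xi_0,\dots,\xi_{j-1}$. An extreme point of this section has at least $n-m-2k\ge n/4$ entries equal to $\pm1$. Let $\xi_j$ be such a point multiplied by $\tau n^{-1/q}$. Then
$$\|\xi_j\|\le\tau,\qquad \tau d/2\le\|\xi_j\|_2\le\tau d.\tag{9}$$

We choose $w_j=e_{i_j}+h_j$ by Lemma 2, with $i_j\notin T$. Put $H_j=h_1+\dots+h_j$ and $p_{k+1}=0$. The equations imposed at step $j$ require $w_j$ to

- be orthogonal to $p_1',\dots,p_j'$ and to $w_1,\dots,w_{j-1}$;
- vanish at $i_1,\dots,i_{j-1}$;
- vanish at every coordinate where $|H_{j-1}|>\tau$.

A coordinate of the last kind never changes again in the sums $H_l$, so the equations only accumulate.

The indices $i_j$ are distinct, and every $h_l$ vanishes at every $i_j$. For $l\le j$ this holds because $i_j\notin T$, and for $l>j$ it is one of the equations. Thus the $h_l$ are pairwise orthogonal, and $\|H_j\|_2^2\le j\tau^2$. In particular, there are at most $j-1$ coordinates of the last kind.

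There are therefore at most $4(k+1)$ equations in total. Lemma 2 and (7) give $|T|\le12(k+1)\tau^{-2}\ln n<m$, so an index $i_j\notin T$ always exists. By construction,
$$1\le\|w_j\|_2^2\le2,\qquad \|H_j\|_\infty\le2\tau .$$
Also $\|u_j\|_2^2\le2(k+1)+d^2\le2n$, so the diameter of $X$ is at most $3\sqrt n$.

Condition (4) holds with equality, since $w_l$ and $\xi_l$ are orthogonal to $p_j$ for $l\ge j$.

To check (5), write
$$\pi_ju-c=\Big(u-c-\sum_{l>j}t_le_{i_l}\Big)-\sum_{l>j}\theta_l(\xi_l-\xi_j)-y,\qquad y=\sum_{l>j}t_lh_l .\tag{10}$$
For $l>j$, the coordinate $i_l$ of $u-c$ equals $t_l$. Hence $\|(t_l)_{l>j}\|_q\le\|u-c\|$. The first term in (10) is $u-c$ with some coordinates set to zero, so its norm is at most $\|u-c\|$. By (9), the second has norm at most $2\tau t_{j+1}\le2\tau\|u-c\|$.

For any nonnegative nonincreasing sequence $\eta=(\eta_l)_{l>j}$, Abel summation and orthogonality give, respectively,
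$$\Big\|\sum_{l>j}\eta_lh_l\Big\|_\infty\le4\tau\|\eta\|_\infty,\qquad \Big\|\sum_{l>j}\eta_lh_l\Big\|_2\le\tau\|\eta\|_2 .$$
Thus $\|y\|\le4\tau\|(t_l)_{l>j}\|_q$ for $q=2$ and $q=\infty$.

For $2<q<\infty$ and $\sigma>0$, split $t_l=\min(t_l,\sigma)+(t_l-\sigma)_+$. Apply the first estimate to the first part and the second estimate to the second part. This gives
$$\sum_i(|y_i|-4\tau\sigma)_+^2\le\tau^2\sum_{l>j}(t_l-\sigma)_+^2 .$$
Integrating against $\sigma^{q-3}\,\mathrm d\sigma$ over $(0,\infty)$ yields the same bound on $\|y\|$.

Altogether, $\|\pi_ju-c\|\le(1+6\tau)\|u-c\|\le\rho\|u-c\|$, which is (5). Lemma 1 with $b=\tau d/2$ completes the proof of the following theorem.

**Theorem 2.** *Let $2\le q\le\infty$, $\rho>1$ and $\tau=\min\{1,(\rho-1)/6\}$. Let $k$ satisfy (7), and let $f$ be the function (8). There is a point $x_0$ with the following property. For every deterministic feasible method, there are a polytope $X\ni x_0$ of Euclidean diameter at most $3\sqrt n$ and a local oracle with parameter $\rho$ such that, after $k$ calls,*
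$$f(\hat x)-f^*\ge\frac\mu2\exp\Big(-\frac{12(k+1)}{\tau\sqrt\kappa\,n^{1/2-1/q}}\Big).$$

In particular, guaranteeing an accuracy $\varepsilon\le\mu R_0^2/(18n)^2$ requires
$$k+1\ge\min\Big\{\frac{\tau^2n}{40\ln n},\ \frac{\tau}{24}\sqrt\kappa\,n^{1/2-1/q}\ln\frac{\mu R_0^2}{\varepsilon}\Big\}.\tag{11}$$

The bound also applies to an oracle that stays inside $B(c,R)$ but guarantees only the fraction $1/\rho$ of the largest possible decrease of $\langle p,\cdot\rangle$. Indeed, by convexity, $\mathcal O(c,R/\rho,p)$ is such an oracle.

## A method with a local oracle on an arbitrary convex set

Let $\rho\ge1$. We first construct a step that returns both a feasible point and a dual vector. While doing so, we place the origin at the centre $z$ of the step, which need not be feasible, and write
$$\psi_s(p)=\min\{\langle p,u\rangle:\ u\in X,\ \|u\|\le s\}.$$
We make no attempt to optimize constants.

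**A game at one scale.** Put $\nu=q-1$ for $q<\infty$ and $\nu=\ln2n$ for $q=\infty$. Let $K=\lceil18\cdot64^2\rho^2\nu\rceil$ and $A=\sqrt{\nu K/2}$. Define
$$\Phi(S)=\sqrt{A^2+\|S\|_q^2}\quad(q<\infty),\qquad \Phi(S)=\frac A\nu\ln\sum_{i=1}^n2\cosh\frac{\nu S_i}{A}\quad(q=\infty).$$
In both cases $\Phi\ge\|\cdot\|$, $\Phi(0)=A$, $\|\nabla\Phi\|_*\le1$, and
$$\Phi(S+v)\le\Phi(S)+\langle\nabla\Phi(S),v\rangle+\frac{\nu}{2A}\quad\text{for }\|v\|\le1.\tag{12}$$
For finite $q$, (12) follows from the $(q-1)$-smoothness of $\frac12\|\cdot\|_q^2$ in $\|\cdot\|_q$ [18] and the concavity of the square root. For $q=\infty$, it follows from the Hessian bound $\langle\nabla^2\Phi\,v,v\rangle\le(\nu/A)\|v\|_\infty^2$.

The following procedure plays a no-regret strategy against best responses, as in [19].

> **Algorithm 1.** $\operatorname{Game}(c,s,p,\gamma)$
>
> **Given:** $c\in X$ with $\|c\|\le s$, a vector $p$, and $\gamma>0$.
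> 1. For $i=1,\dots,K$, put
> $$\lambda_i=\nabla\Phi\Big(\frac{v_1+\dots+v_{i-1}}{3\rho s}\Big),\qquad v_i=\mathcal O(c,2s,p+\gamma\lambda_i).$$
> 2. Return $v=\frac1K\sum_iv_i$ and $g=\frac\gamma K\sum_i\lambda_i$.

Every answer satisfies $\|v_i\|\le3\rho s$. Summing (12) gives
$$\|v\|\le\frac1K\sum_i\langle\lambda_i,v_i\rangle+3\rho s\sqrt{\frac{2\nu}{K}}\le\frac1K\sum_i\langle\lambda_i,v_i\rangle+\frac s{64}.$$
Since $B(0,s)\subset B(c,2s)$, we also have $\langle p+\gamma\lambda_i,v_i\rangle\le\langle p+\gamma\lambda_i,u\rangle$ for all $u\in X\cap B(0,s)$. Averaging over $i$, we obtain
$$v\in X,\qquad\|v\|\le3\rho s,\qquad\|g\|_*\le\gamma,\qquad \langle p,v\rangle+\gamma\|v\|\le\psi_s(p+g)+\frac{\gamma s}{64}.\tag{13}$$

**Extending the dual vector.** The vector $g$ in (13) certifies an inequality only on $X\cap B(0,s)$. We extend it to larger balls by geometrically decreasing corrections, in the spirit of Sherman's residual refinement [20].

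Call a pair $(c,p)$ *$(s,\delta)$-stationary* if $c\in X$, $\|c\|\le s/2$ and $\langle p,c\rangle\le\psi_s(p)+\delta$.

**Lemma 3.** *Let $(c,p)$ be $(s,\delta)$-stationary, with $\delta>0$. Using $j$ games, one can find $p^+$ such that*
$$\|p^+-p\|_*\le\frac{10\delta}{s},\qquad \psi_{2^js}(p^+)\ge\psi_s(p)-2\delta .$$

*Proof.* Every $u\in X$ satisfies
$$\langle p,u\rangle\ge\langle p,c\rangle-\delta-\frac{2\delta}{s}\|u\|.\tag{14}$$
For $\|u\|\le s$ this is immediate. Otherwise, apply stationarity to $c+t(u-c)\in X\cap B(0,s)$, where $t=s/(2\|u\|)$.

Run $(c',g)=\operatorname{Game}(c,2s,p,8\delta/s)$ and put $p'=p+g$. By (13),
$$\langle p',c'\rangle\le\langle p,c'\rangle+\frac{8\delta}{s}\|c'\|\le\psi_{2s}(p')+\frac\delta4 .$$
Combining this with (14) at $u=c'$ gives
$$\psi_{2s}(p')\ge\langle p,c\rangle-\frac54\delta+\frac{6\delta}{s}\|c'\|.\tag{15}$$
On the other hand, $\psi_{2s}(p')\le\langle p',c\rangle\le\langle p,c\rangle+4\delta$. Hence $\|c'\|\le s$, and $(c',p')$ is $(2s,\delta/4)$-stationary. Inequality (15) also gives $\psi_{2s}(p')\ge\psi_s(p)-\frac54\delta$.

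Repeat this step $j$ times. The total change of $p$ has dual norm at most $(8\delta/s)\sum_{i\ge0}8^{-i}\le10\delta/s$. The total loss in $\psi$ is at most $\frac54\delta\sum_{i\ge0}4^{-i}\le2\delta$. ∎

**The step.** We shrink the ball until its radius matches the length of the step. Then we extend the dual vector back to the original radius.

> **Algorithm 2.** $\operatorname{Step}(z,c_0,p,M,D,J)$, with the origin at $z$
>
> **Given:** $c_0\in X$ with $\|c_0\|\le D$, a vector $p$, $M>0$, and an integer $J\ge1$.
> 1. For $j=0,1,\dots$, put $s_j=2^{-j}D$ and $(c_{j+1},g_j)=\operatorname{Game}(c_j,s_j,p,Ms_j)$. Stop at the first $j$ for which $\|c_{j+1}\|>s_j/2$ or $j=J$.
> 2. Put $v=c_{j+1}$ and $s=s_j$.
> 3. If $j=0$, put $g=g_0$. Otherwise apply Lemma 3, with $j-1$ games, to the $(2s,Ms^2/16)$-stationary pair $(c_j,p+g_{j-1})$, and put $g=p^+-p$.
> 4. Return $(v,g,s)$.

**Lemma 4.** *Algorithm 2 uses at most $2JK$ calls. In the original coordinates, its output satisfies $v\in X$, $\|v-z\|\le3\rho s$, $\|g\|_*\le3Ms$, and*
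$$\langle p,v-u\rangle+\frac{Ms^2}{4}\le\langle g,u-z\rangle+\frac{MD^2}{2\cdot4^J}\quad\text{for all }u\in X\cap B(z,D).\tag{16}$$

*Proof.* The number of games and the bound on $v$ follow from the construction and (13). Keeping $z=0$, we show that
$$\langle p,v\rangle+Ms\|v\|\le\psi_D(p+g)+\frac{Ms^2}{4}.\tag{17}$$
For $j=0$, both (17) and the bound on $g$ follow from (13).

Let $j\ge1$ and $\delta=Ms^2/16$. Game $j-1$ gives $\|c_j\|\le s$, $\|g_{j-1}\|_*\le2Ms$, and
$$\langle p,c_j\rangle+2Ms\|c_j\|\le\psi_{2s}(p+g_{j-1})+\delta .$$
So the pair in line 3 is indeed $(2s,\delta)$-stationary. Lemma 3 yields $\|g\|_*\le2Ms+5\delta/s\le3Ms$ and
$$\psi_D(p+g)\ge\langle p,c_j\rangle+2Ms\|c_j\|-3\delta .$$
Game $j$, with $\psi_s(p+g_j)$ bounded by the value at $c_j$, gives
$$\langle p,v\rangle+Ms\|v\|\le\langle p,c_j\rangle+Ms\|c_j\|+\frac{Ms^2}{64}.$$
The last two inequalities imply (17), since $3/16+1/64<1/4$.

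If $\|v\|>s/2$, then (17) gives (16) even without its last term. Otherwise $s=2^{-J}D$, and (16) follows by adding $Ms^2/4$ to both sides of (17). ∎

**Acceleration and restarts.** The point $v$ is used to update the feasible iterate. The vector $g$ is used in a Euclidean update of $z$.

> **Algorithm 3.** One stage of the method
>
> **Given:** $x_0\in X$ and $R\ge\|x_0-x^*\|_2$.
> 1. Put $z_0=x_0$, $\Lambda=36\rho^2d^2L$, $N=\lceil161\rho d\sqrt\kappa\rceil$ and $J=\lceil\log_4N\rceil$.
> 2. For $k=1,\dots,N$, with $\alpha_k=2/(k+1)$ and $M_k=\Lambda\alpha_k$, put
> $$\begin{aligned}y_k&=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1},\\ (v_k,g_k,s_k)&=\operatorname{Step}(z_{k-1},x_0,\nabla f(y_k),M_k,3R,J),\\ x_k&=(1-\alpha_k)x_{k-1}+\alpha_kv_k,\\ z_k&=z_{k-1}+g_k/(36M_k).\end{aligned}$$
> 3. Return $x_N$.

Let $\Delta_k=f(x_k)-f^*$ and $r_k=\|z_k-x^*\|_2$. We show by induction that $r_k\le2R$. If $r_{k-1}\le2R$, then $x_0$ and $x^*$ both lie in $B(z_{k-1},3R)$. So Step is well defined, and (16) applies with $u=x^*$.

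Since $x_k-y_k=\alpha_k(v_k-z_{k-1})$, inequality (2) and Lemma 4 give
$$\frac L2\|x_k-y_k\|_2^2\le\frac92L\rho^2d^2\alpha_k^2s_k^2=\frac{\alpha_kM_ks_k^2}{8}.$$
Smoothness and convexity of $f$ then imply
$$\Delta_k\le(1-\alpha_k)\Delta_{k-1}+\alpha_k\Big(\langle\nabla f(y_k),v_k-x^*\rangle+\frac{M_ks_k^2}{8}\Big).\tag{18}$$
The update of $z_k$ and the bound $\|g_k\|_2\le3M_ks_k$ give
$$\langle g_k,x^*-z_{k-1}\rangle=18M_k(r_{k-1}^2-r_k^2)+\frac{\|g_k\|_2^2}{72M_k}\le18M_k(r_{k-1}^2-r_k^2)+\frac{M_ks_k^2}{8}.\tag{19}$$

When (16) and (19) are substituted into (18), the terms containing $s_k^2$ cancel. Using $4^J\ge N$, we get
$$\frac{\Delta_k}{\alpha_k^2}+18\Lambda r_k^2\le\frac{1-\alpha_k}{\alpha_k^2}\Delta_{k-1}+18\Lambda r_{k-1}^2+\frac{9\Lambda R^2}{2N}.$$
We have $\alpha_1=1$, and $(1-\alpha_k)/\alpha_k^2\le1/\alpha_{k-1}^2$ for $k\ge2$. Summing therefore gives
$$\frac{\Delta_k}{\alpha_k^2}+18\Lambda r_k^2\le\frac{45}{2}\Lambda R^2 .$$
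In particular $r_k\le2R$, which closes the induction. At $k=N$,
$$\Delta_N\le\frac{3240\rho^2d^2LR^2}{(N+1)^2}\le\frac{\mu R^2}{8}.$$
By strong convexity, $\|x_N-x^*\|_2\le R/2$. We can thus restart from $x_N$ with half the radius.

Each stage uses at most $2NJK$ calls. Every centre and every output is a convex combination of the initial point and earlier answers. We have proved the following.

**Theorem 3.** *Let $2\le q\le\infty$, $\rho\ge1$ and $0<\varepsilon<\mu R_0^2/2$. On every compact convex set $X$, the restarted Algorithm 3 is deterministic and feasible. It finds $\hat x\in X$ with $f(\hat x)-f^*\le\varepsilon$ using*
$$O\Big(\rho^3\,\nu\,\ln(2\rho d\kappa)\cdot\sqrt\kappa\;n^{1/2-1/q}\,\ln\frac{\mu R_0^2}{\varepsilon}\Big)$$
*calls to the local oracle. Here $\nu=q-1$ for finite $q$, and $\nu=\ln2n$ for $q=\infty$.*

The method evaluates one gradient per Step, at a point that may lie outside $X$. Apart from gradients and oracle calls, it needs $O(n)$ operations per call.

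For the cube oracle with fixed $\rho$, Theorem 3 gives
$$O\Big(\sqrt{\kappa n}\,\ln(2n)\ln(2\kappa n)\,\ln\frac{\mu R_0^2}{\varepsilon}\Big)$$
calls, compared with $O(\kappa n\ln\frac1\varepsilon)$ for Shrinking Conditional Gradient. In particular, a Euclidean projection onto any compact convex set can be computed with $\widetilde O(\sqrt n\,\ln\frac1\varepsilon)$ linear minimizations under box constraints. For fixed $q$ and fixed $\rho>1$, Theorem 3 matches the second term of (11) up to the factor $\nu\ln(2d\kappa)$.

The improvement depends on the shape of the ball, and not only on its distance from the Euclidean ball. The $\ell_1$-ball, about which [5] also asks, has the same distortion $\sqrt n$ as the cube. On the simplex, however, an exact $\ell_1$ oracle can answer by moving mass to a single coordinate (cf. [3]). A method that starts at a vertex and stays in the convex hull of its answers then has at most $k+1$ nonzero coordinates after $k$ calls. Its error for $\frac12\|x\|_2^2$ is at least $\frac1{2(k+1)}-\frac1{2n}$, so the dimension factor remains $\widetilde\Omega(n)$.

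Two questions remain open. For the exact cube oracle and fixed $\kappa$, Theorems 1 and 3 place the dimension factor between $n^{1/3}$ and $n^{1/2}$ up to logarithms, and we do not determine its exponent. Also, both lower bounds concern deterministic methods, and we do not know whether randomization helps.

## References

1. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 1956.
2. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
3. D. Garber, E. Hazan. A linearly convergent conditional gradient algorithm with applications to online and stochastic optimization. arXiv:1301.4666.
4. S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. NeurIPS, 2015.
5. A. D. Agafonov. Lower bounds for conditional gradient type methods for minimizing smooth strongly convex functions. arXiv preprint, March 2020 (in Russian).
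6. G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
7. Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
8. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
9. P. Richtárik, K. Gruntkowska, H. Li. Broximal gradient descent: a projection-free sister of projected gradient descent. arXiv:2605.08850.
10. P. Richtárik, A. Mahran. Local LMO is secretly a projection method! arXiv:2609.33383.
11. R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23, 2013.
12. J. P. Contreras, C. Guzmán, D. Martínez-Rubio. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987.
13. J. Diakonikolas, C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications to regression problems. arXiv:2101.11041.
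14. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. arXiv:1307.5001.
15. B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.
16. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
17. B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. STOC, 2004.
18. A. Juditsky, A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
19. Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29, 1999.
20. J. Sherman. Nearly maximum flows in nearly linear time. FOCS, 2013.
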